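# Mixtures of Symmetric Product Distributions Are Determined by log log T Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixtures of $T$ product distributions whose coordinates are symmetric about their medians and otherwise arbitrary. Chaudhuri and Rao [CR08] cluster such mixtures when the distance between any two medians is large and is spread across more than $T$ coordinates. We ask how many coordinates are needed for the mixture to determine its components, when the medians may be arbitrarily close.

Call a coordinate separating if the $T$ medians are distinct in it. For general product distributions, $2T-1$ separating coordinates are needed in the worst case. We show that under symmetry, $\Theta(\log\log T)$ are necessary and sufficient. No genericity, linear independence or moment condition is assumed. If up to $\mu$ components may share a median in a coordinate, the required spread is $\Theta(\log\log T+\log\mu)$. If the coordinates are repeated measurements, five suffice for every $T$. We also give a spectral algorithm that learns the weights and medians given $O(\log\log T)$ separating coordinates, in polynomial time for each fixed $T$.

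## 1 Introduction

A mixture of product distributions $D_1,\dots,D_T$ on $\mathbf R^n$, with positive weights $w_1,\dots,w_T$ summing to one, has law $\sum_i w_iD_i$. Dasgupta, Hopcroft, Kleinberg and Sandler [DHKS05] and Chaudhuri and Rao [CR08] studied such mixtures when the coordinates are heavy-tailed. In place of moment bounds, they assume that each coordinate of each component is symmetric about its median. Its shape is unknown, and may vary with both the component and the coordinate.

Both papers impose a *separation condition*, which says that the medians are far apart, and a *spreading condition*, which says that they differ in many coordinates. Some such conditions are needed to classify individual samples, since a sample may be an outlier in any few coordinates. This reason does not apply to learning the parameters. We therefore ask how much spreading is needed for the law of the mixture to determine its components.

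Without symmetry, the answer is known. A mixture is determined by $2T-1$ coordinates in each of which the components are pairwise different, and $2T-2$ are not enough [TMM18, VS19]. Three coordinates suffice if the $T$ marginals in each are linearly independent [AMR09]. However, symmetric distributions with distinct medians need not be linearly independent. The uniform distribution on $[0,2]$ is the average of those on $[0,1]$ and $[1,2]$, and $T$ such distributions can span as few as about $\sqrt{2T}$ dimensions.

In this paper, we show that symmetry nevertheless lowers the worst-case answer from $2T-1$ to $\Theta(\log\log T)$. For example, 21 separating coordinates determine any mixture of fewer than $2^{32}$ symmetric product distributions. The decomposition is unique even among mixtures of product distributions that are not symmetric. We prove a lower bound that matches up to a factor of $3+o(1)$, determine the cost of ties between medians, and give a learning algorithm.

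### Our Techniques

Suppose first that the distributions of one coordinate have bounded supports. Order them by their right endpoints. None of them is a linear combination of those that end strictly earlier, and a similar statement holds for left endpoints. We thus have two ways to put the family in block triangular form. By symmetry, the two endpoints determine the median, and hence the component. So one of the two endpoints carries at least half of the entropy of the component's index.

We split the components according to this endpoint, and repeat inside each block with the next coordinate. Each coordinate halves the average *logarithm* of the block size. After about $\log\log T$ coordinates, most blocks are singletons, and the components span a space of nearly full dimension. A theorem of Lovitz and Petrov [LP23] turns such dimension bounds into uniqueness.

Heavy-tailed distributions have no endpoints, and their characteristic functions need not extend off the real line. Our main lemma supplies a substitute. Symmetry shows that a certain matrix of exponential polynomials has a kernel vector with no zero entry. We find such a vector over a field of formal exponentials, and the degrees of its entries serve as endpoints.

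## 2 Related Work

### Heavy-Tailed Mixtures

Our model is that of [CR08]. They embed each coordinate into a hypercube using random cuts of the line, and then cluster by spectral methods. Their separation must be spread across $\Omega(T\log(nT))$ coordinates. The earlier algorithms of [DHKS05] take exponential time, and for symmetric unimodal coordinates they need a spread of $\Omega(T)$. Recently, Kalavasis, Kothari, Li and Zampetakis [KKLZ26] gave a polynomial-time parameter learning algorithm that allows heavy tails, provided the characteristic functions decay slowly. We make no assumption on this decay.

In statistics, symmetry has been used to identify mixtures on the line with two or three components, all translates of one unknown distribution [BMV06, HWH07]. Our components need not have a common shape.

### Other Mixture Models

Hall and Zhou [HZ03] studied nonparametric mixtures of two product distributions. Allman, Matias and Rhodes [AMR09] treated any number of components, by grouping the coordinates into three blocks and applying Kruskal's theorem [Kru77]. We follow this scheme, with the stronger theorem of [LP23]. Besides the result quoted above, [AMR09] show that $2\lceil\log_2T\rceil+1$ binary coordinates suffice for generic parameters.

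The tight worst-case bound $2T-1$ is due to Tahmasebi, Motahari and Maddah-Ali [TMM18] for finite alphabets, and to Vandermeulen and Scott [VS19] for repeated measurements. Quantitative bounds for discrete distributions appear in [GJMRS24]. Vandermeulen and Saitenmacher [VS22] obtain smaller bounds for repeated measurements when every $k$ components are linearly independent. In our class three marginals can already be dependent, so these worst-case criteria give only bounds linear in $T$.

Two further ideas are borrowed. The fact that valuations of a vector in a linear space define a flag is standard in tropical geometry [AK06]. The use of real algebraic geometry to pass from identifiability to polynomial sample bounds follows Belkin and Sinha [BS10].

## 3 A Summary of our Results

We first fix some terms.

**Symmetric Product Distribution.** A product distribution $D_i=D_i^1\otimes\cdots\otimes D_i^n$ is symmetric if each $D_i^f$ is invariant under reflection about a point $m_i^f$. This point is unique, and we call it the median. We write $m_i=(m_i^1,\dots,m_i^n)$. The $\frac34$-radius of $D_i^f$ is at most $R$ if $[m_i^f-R,m_i^f+R]$ has mass at least $\frac34$.

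**Spread and Multiplicity.** A set $F$ of coordinates has *spread* at least $s$ if any two medians differ in at least $s$ coordinates of $F$. It has *multiplicity* at most $\mu$ if, in each coordinate of $F$, no value is the median of more than $\mu$ components. A coordinate is *separating* if it has multiplicity one.

Spread is the small-scale limit of the effective distance $d_R(x,y)^2=\sum_f\min(R^2,(x^f-y^f)^2)$ of [CR08]. As $R\to0$, the ratio $d_R(x,y)^2/R^2$ tends to the number of coordinates in which $x$ and $y$ differ.

**Identifiability.** A mixture with $k$ components is *identifiable* if every mixture of at most $k$ product distributions with the same law has the same components and weights, up to order. The competing mixture need not be symmetric or satisfy any condition on its medians.

**Notation.** We use $i,j$ for components, $f$ for coordinates, and $\mathrm i$ for $\sqrt{-1}$. Spans are complex, and $\dim\{v_i\}$ is the dimension of the span of the $v_i$. We identify product measures with product tensors. We write $\log$ for $\log_2$, and for $T\ge2$ we put
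$$\ell=\lfloor\log\log T\rfloor+1,\qquad\text{so that }2^\ell>\log T .$$

### 3.1 Our Results

Our main result is the following.

**Theorem 1** *Let $T\ge4$.*

*(a) Every mixture of at most $T$ symmetric product distributions with $3\ell+6$ separating coordinates is identifiable.*

*(b) On $\mathbf R^{\ell-1}$ there are two equal-weight mixtures, each of at most $T$ symmetric product distributions, that have the same law and no median in common. Every coordinate is separating for both.*

The double logarithm comes from the rate at which the span of the components grows.

**Theorem 2** *Any $k$ symmetric product distributions with $r\ge1$ separating coordinates span a space of dimension at least $k^{1-2^{-r}}$. They are linearly independent if $k\le T$ and $r\ge2\ell$. The exponent is optimal for every $r$: for infinitely many $k$, the dimension can be at most $2^rk^{1-2^{-r}}$.*

The spreading condition of [CR08] lets different pairs of components differ in different coordinates. The next theorem covers this case.

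**Theorem 3** *Let $T\ge4$ and $1\le\mu\le T$. A mixture of at most $T$ symmetric product distributions is identifiable if some set of coordinates has multiplicity at most $\mu$ and spread at least $3\ell+108\log(2\mu)$. The least spread that guarantees identifiability is $\Theta(\log\log T+\log\mu)$.*

In particular, with no restriction on ties the threshold is $\Theta(\log T)$. When the coordinates of each component are identically distributed, the dependence on $T$ disappears.

**Theorem 4** *Let $P_1,\dots,P_T$ be symmetric distributions on $\mathbf R$ with distinct medians.*

*(a) The measures $P_i\otimes P_i$ are linearly independent. Hence if the $P_i$ span $d$ dimensions, then $T\le d(d+1)/2$. This is attained for every $d$.*

*(b) Every mixture of the $P_i^{\otimes5}$ is identifiable. This can fail for the $P_i^{\otimes4}$.*

Finally, a bound on the $\frac34$-radius, as in [CR08], gives a guarantee that is uniform over the unknown shapes.

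**Theorem 5** *For each $T\ge2$ there is a constant $c=c(T)$ with the following property. Suppose a mixture of $T$ symmetric product distributions on $\mathbf R^n$ has weights at least $w$ and $\frac34$-radii at most $R$. Suppose there are $6\ell$ coordinates, not known in advance, in each of which the medians are pairwise at least $\Delta$ apart, where $0<\Delta\le R$. Given $T,R,\Delta,w$ and $\varepsilon\in(0,1)$, Algorithm* SYM-LEARN *uses*
$$N=\left\lceil\left(\frac{2R}{\Delta w}\right)^{c}\frac{\log n}{\varepsilon^2}\right\rceil$$
*samples and $n^{6\ell}\,\mathrm{poly}(N)$ time. With probability at least $2/3$, it finds every $w_i$ within $\varepsilon$ and every $m_i^f$ within $\varepsilon R$, up to the order of the components.*

### 3.2 Discussions

**Symmetry and Independence.** Theorem 1(a) needs both. Without symmetry, the standard example [TMM18, VS19] applies. Let $P_p$ mix the uniform distributions on $[0,1]$ and $[1,2]$ with weights $1-p$ and $p$. These have distinct medians. Since $P_p^{\otimes(2T-2)}$ is a polynomial of degree $2T-2$ in $p$, its finite difference of order $2T-1$ vanishes. The positive and negative terms give two mixtures of $T$ components with the same law. If we keep symmetry in every coordinate but drop independence, then $\lfloor\log T\rfloor$ separating coordinates are not enough (Proposition 14).

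**The Exponent in Theorem 5.** The constant $c(T)$ must grow at least linearly, even for Gaussians. Apply the same finite difference to the unit Gaussians on $\mathbf R^{6\ell}$ with means $j\Delta(1,\dots,1)$, $0\le j<2T$. This gives two mixtures whose medians are at least $\Delta$ apart and whose total variation distance is $O_T(\Delta^{2T-1})$.

**What Remains Open.** We give no explicit upper bound on $c(T)$. We also do not determine the leading constant in Theorem 1, which lies between 1 and 3.

## 4 Linear Relations among Symmetric Distributions

In this section, we prove lower bounds on the dimension spanned by symmetric product distributions. We state most lemmas for general vectors, because Section 6.2 applies them to the centers of embedded distributions.

### 4.1 One Coordinate

Let $v_1,\dots,v_k$ be vectors. A function $a:[k]\to\mathbf R$ is a *height* for this family if, for every $i$,
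$$v_i\notin\mathrm{span}\{v_j:a(j)<a(i)\}.$$
The family is *$\mu$-resolved* if it has heights $a,b$ such that $i\mapsto(a(i),b(i))$ takes each value at most $\mu$ times. Both notions pass to subfamilies.

**Lemma 6** *Let $\theta\in\mathbf R^k$ satisfy $\sum_i|\theta_i|<2\pi$. Suppose that for each $p=1,\dots,2^k$ there are linear functionals $\lambda_p,\lambda'_p$ with*
$$\lambda'_p(v_i)=e^{\mathrm ip\theta_i}\lambda_p(v_i)\ne0\quad\text{for all }i.$$
*Then the family has heights $a,b$ with $a(i)-b(i)=\theta_i$ for all $i$.*

**Proof:** Let $A$ be a complex matrix whose rows span the space of relations $\{c\in\mathbf C^k:\sum_ic_iv_i=0\}$. For every functional $\lambda$, the vector $(\lambda(v_i))_i$ lies in the kernel of $A$.

Let $\mathcal R$ be the ring of finite formal sums $\sum_\gamma c_\gamma x^\gamma$ with real exponents and complex coefficients. The degree of a nonzero element is its largest exponent. Degrees add under multiplication, so $\mathcal R$ is an integral domain. The degree extends to its fraction field $\mathcal K$ by $\deg(g/h)=\deg g-\deg h$, and it satisfies $\deg(g+h)\le\max(\deg g,\deg h)$, with $\deg0=-\infty$. Consider the matrix
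$$B=\begin{pmatrix}A\\ A\,\mathrm{diag}(x^{\theta_1},\dots,x^{\theta_k})\end{pmatrix}.$$
The substitution $\pi_p:x^\gamma\mapsto e^{\mathrm ip\gamma}$ is a ring homomorphism from $\mathcal R$ to $\mathbf C$. By hypothesis, $\pi_p(B)$ annihilates $(\lambda_p(v_i))_i$.

We claim that no standard basis vector $e_j$ lies in the row space of $B$ over $\mathcal K$. Suppose one does. Choose rows that form a basis of the row space, and let $g$ be a nonzero maximal minor of these rows. By Cramer's rule, $ge_j$ is a combination of the rows with coefficients in $\mathcal R$. Applying $\pi_p$ and multiplying by $(\lambda_p(v_i))_i$ gives $\pi_p(g)\lambda_p(v_j)=0$. Hence $\pi_p(g)=0$ for $p=1,\dots,2^k$.

The exponents $\gamma$ appearing in $g$ are subset sums of the $\theta_i$. There are at most $2^k$ of them, and any two differ by less than $2\pi$, so the numbers $e^{\mathrm i\gamma}$ are distinct. The equations $\pi_p(g)=0$ then form a Vandermonde system, which forces $g=0$. This proves the claim.

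By the claim, no coordinate vanishes identically on the kernel of $B$ in $\mathcal K^k$. As $\mathcal K$ is infinite, this kernel contains a vector $u$ with no zero entry. Both $u$ and $(x^{\theta_i}u_i)_i$ are annihilated by $A$.

Put $b(i)=\deg u_i$. Suppose $v_i=\sum_jc_jv_j$, where the sum is over indices with $b(j)<b(i)$. This is a relation, so $u_i=\sum_jc_ju_j$, and the right side has degree less than $b(i)$. This contradiction shows that $b$ is a height. The same argument shows that $a(i)=\deg(x^{\theta_i}u_i)=b(i)+\theta_i$ is a height. □

**Corollary 7** *A finite family of symmetric distributions on $\mathbf R$, at most $\mu$ of which share any median, is $\mu$-resolved.*

**Proof:** The characteristic function of the $i$-th distribution is $\varphi_i(t)e^{\mathrm itm_i}$, where $\varphi_i$ is even and continuous and $\varphi_i(0)=1$. Let $\lambda_p$ and $\lambda_p'$ evaluate the Fourier transform at $-p\tau$ and $p\tau$. For small $\tau>0$, Lemma 6 applies with $\theta_i=2\tau m_i$. The pair $(a(i),b(i))$ then determines $m_i$. □

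### 4.2 Combining the Coordinates

A height lets us bound the dimension of a family of tensors one level at a time.

**Lemma 8** *If $a$ is a height for $(v_i)_{i\in S}$, then for any vectors $y_i$,*
$$\dim\{v_i\otimes y_i:i\in S\}\ge\sum_h\dim\{y_i:i\in S,\ a(i)=h\}.$$

**Proof:** For each value $h$, choose a set $J_h$ of indices at height $h$ whose vectors $y_i$ form a basis of the corresponding span. Suppose $\sum_h\sum_{i\in J_h}c_i\,v_i\otimes y_i=0$ is a nontrivial relation, and let $h$ be the largest height with a nonzero coefficient.

No $v_i$ of height $h$ lies in the span of the lower vectors. Hence a generic functional $\lambda$ vanishing on that span is nonzero on all the $v_i$ of height $h$. Applying it to the first factor gives $\sum_{i\in J_h}c_i\lambda(v_i)y_i=0$, a contradiction. □

**Lemma 9** *Let $(v_i^f)_{i\in S}$ be $\mu$-resolved for each $f=1,\dots,r$. There is a partition of $S$ into cells with the following properties, where $C(i)$ is the cell containing $i$.*

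1. *For all vectors $y_i$,*
$$\dim\{v_i^1\otimes\cdots\otimes v_i^r\otimes y_i:i\in S\}\ge\sum_{C}\dim\{y_i:i\in C\}.$$
2. *The average of $\log|C(i)|$ over $i\in S$ is at most $2^{-r}\log|S|+(1-2^{-r})\log\mu$.*

**Proof:** Start with the single cell $S$. At step $f$, refine each current cell $C$ as follows. Let $a,b$ be the two heights of the $f$-th family, and let $I$ be uniform on $C$. By subadditivity of entropy,
$$H(a(I))+H(b(I))\ge H(a(I),b(I))\ge\log|C|-\log\mu .$$
One of the heights, say $a$, therefore satisfies
$$H(I\mid a(I))=\log|C|-H(a(I))\le\tfrac12(\log|C|+\log\mu).$$
Split $C$ into the level sets of this height.

The left side above is the average, over $i\in C$, of the logarithm of the size of the new cell of $i$. Averaging over cells and iterating gives property 2. Property 1 follows by applying Lemma 8 to each cell at each step $f$, with $v_i^{f+1}\otimes\cdots\otimes v_i^r\otimes y_i$ as the second factor. □

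**Lemma 10** *Let $(v_i^f)_{i\in S}$ be $1$-resolved for $f=1,\dots,r$, and put $x_i=v_i^1\otimes\cdots\otimes v_i^r$. Then $\dim\{x_i:i\in S\}\ge|S|^{1-2^{-r}}$. If $|S|\le T$ and $r\ge2\ell$, the $x_i$ are linearly independent.*

**Proof:** Apply Lemma 9 with $y_i=1$. The dimension is at least the number of cells. By convexity, this number is
$$\sum_{i\in S}2^{-\log|C(i)|}\ge|S|\cdot2^{-2^{-r}\log|S|}=|S|^{1-2^{-r}}.$$

For the second statement, write $x_i=x_i'\otimes x_i''$, with at least $\ell$ factors in each part. Suppose a nontrivial relation $\sum_ic_ix_i=0$ has support $S'$. Let $U$ and $V$ have columns $x_i'$ and $x_i''$, for $i\in S'$. Then $U\,\mathrm{diag}(c)V^\top=0$, so Sylvester's inequality gives $\mathrm{rank}\,U+\mathrm{rank}\,V\le|S'|$. But by the first statement, each rank is at least $|S'|\,T^{-2^{-\ell}}>|S'|/2$. □

### 4.3 Coordinates with Ties

When $\mu>1$, Lemma 9 leaves most indices in cells of size $\mathrm{poly}(\mu)$. The following lemma handles such cells.

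**Lemma 11** *Let $D_1,\dots,D_k$ be symmetric product distributions on a set $G$ of coordinates. Let $h_{ij}$ be the number of coordinates in which $m_i$ and $m_j$ differ. If $\sum_{i<j}2^{-h_{ij}}<1$, the $D_i$ are linearly independent.*

**Proof:** For $\sigma\in\{\pm1\}^G$ and $t\in\mathbf C^G$, let $\sigma t$ be the coordinatewise product. Let $E(t)$ be the matrix with entries $E_{\sigma,i}(t)=\exp(\mathrm i\sum_f\sigma_ft_fm_i^f)$. For real $t$, the characteristic function of $D_i$ at $\sigma t$ is $\varphi_i(t)E_{\sigma,i}(t)$, where $\varphi_i(t)$ does not depend on $\sigma$ and is nonzero near $0$. So it suffices to show that $E(t)$ has rank $k$ for some real $t$ arbitrarily near $0$. The minors of $E$ are entire functions, so it is enough to find one complex $t$ at which the rank is $k$.

Let $G_{ij}$ be the set of coordinates where $m_i$ and $m_j$ differ. Choose a real vector $\xi$ such that
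$$\Big|\sum_{f\in G_{ij}}\eta_f\,\xi_f\,(m_i^f-m_j^f)\Big|>\ln k$$
for all $i<j$ and all nonzero $\eta\in\{0,\pm1\}^{G_{ij}}$. A large multiple of a generic vector will do.

Suppose $E(-\mathrm i\xi)c=0$ with $c\neq0$. For each $\sigma$ we have $\sum_ic_ie^{\langle\sigma\xi,m_i\rangle}=0$, so the two largest terms are within a factor $k$ in modulus. Thus some pair $i<j$ with $c_ic_j\ne0$ satisfies
$$\big|\ln|c_i/c_j|+\langle\sigma\xi,m_i-m_j\rangle\big|\le\ln k .$$
Changing $\sigma$ on a nonempty subset of $G_{ij}$ changes the inner product by more than $2\ln k$. So a given pair satisfies this inequality for at most a $2^{-h_{ij}}$ fraction of the vectors $\sigma$. These fractions sum to less than one, a contradiction. □

## 5 Lower Bounds

In this section, we construct linear relations among symmetric distributions. The coefficients of any relation among probability distributions sum to zero. Its positive and negative parts, after normalization, are therefore two mixtures with the same law.

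**Lemma 12** *Let $r\ge1$, $q\ge2$ and $k=q^{2^r}$. There are $k$ symmetric product distributions on $\mathbf R^r$, with medians $\frac j2(1,\dots,1)$ for $0\le j<k$, that span at most $2^rk/q$ dimensions. If $q=2$, the sum of half of them equals the sum of the other half.*

**Proof:** Let $\Omega=\{0,1\}^r$, and fix a bijection $\nu:\Omega\to\{0,\dots,2^r-1\}$. We index the distributions by digit strings $x\in\{0,\dots,q-1\}^\Omega$. For $f\in[r]$ and $e\in\{0,1\}$, put
$$y_e^f(x)=\sum_{\sigma\in\Omega:\ \sigma_f\ne e}x_\sigma\,q^{\nu(\sigma)},\qquad D_x^f=\tfrac12\big(\delta_{y_0^f(x)}+\delta_{y_1^f(x)}\big).$$
Then $D_x^f$ is symmetric about $\frac12\sum_\sigma x_\sigma q^{\nu(\sigma)}$, so the medians are as stated. The product distribution is
$$D_x=2^{-r}\sum_{\tau\in\Omega}\delta_{y_\tau(x)},\qquad y_\tau(x)=\big(y^1_{\tau_1}(x),\dots,y^r_{\tau_r}(x)\big).$$

The point $y_\tau(x)$ does not depend on the digit $x_\tau$. Hence the distributions have at most $2^rk/q$ atoms in total, which bounds the dimension. If $q=2$, then for each $\tau$ we pair the strings that differ only in $x_\tau$. This gives $\sum_x(-1)^{|x|}D_x=0$, where $|x|$ is the digit sum. □

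The relation survives convolution with any symmetric product distribution, such as a product of Cauchy distributions. There is also a version in the unimodal class of [DHKS05]. The intersection of the box $\prod_f[y_0^f(x)-k,\ y_1^f(x)+k]$ with each orthant depends only on the corresponding point $y_\tau(x)$. So the uniform distributions on these boxes satisfy the same relation, with weights proportional to their volumes.

**Proof:** (Of Theorem 2) Passing to a marginal is a linear map, so we may discard the coordinates that are not separating. The first two statements then follow from Corollary 7 and Lemma 10. The last follows from Lemma 12, as $k/q=k^{1-2^{-r}}$. □

The next lemma shows the cost of ties.

**Lemma 13** *For each $n\ge1$, there is a mixture of at most $2^n$ symmetric product distributions on $\mathbf R^n$ that has spread greater than $n/10$ and is not identifiable.*

**Proof:** Associate the symbols $0,1,2$ with the uniform distributions on $[0,1]$, $[0,2]$ and $[1,2]$. These have distinct medians and span two dimensions. Words in $\{0,1,2\}^n$ thus give product distributions in a space of dimension $2^n$.

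A Hamming ball of radius $n/10$ has size at most
$$\sum_{j\le n/10}\binom nj2^j\le18^{n/10}\left(1+\tfrac2{18}\right)^n<\left(\tfrac32\right)^n .$$
So the greedy Gilbert–Varshamov construction gives $2^n+1$ words at pairwise distance greater than $n/10$. Their distributions satisfy a nontrivial real relation. Each side of it has at most $2^n$ components, and a side with at least as many components as the other is not identifiable. □

Finally, we show that independence cannot be dropped. Call a distribution *sign-symmetric* about $m$ if it is invariant under the reflection of any one coordinate $f$ about $m^f$.

**Proposition 14** *On $\mathbf R^n$ there are two mixtures, each of at most $2^n$ sign-symmetric distributions, that have the same law and no median in common. Every coordinate is separating for both.*

**Proof:** Choose generic points $m_0,\dots,m_{2^n}$. For $S\subseteq[n]$, put
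$$E_{S,i}(t)=\prod_{f\in S}\frac{\sin(t_fm_i^f)}{t_f}\prod_{f\notin S}\cos(t_fm_i^f).$$
Let $c_i(t)$ be the signed maximal minors of this $2^n\times(2^n+1)$ matrix, so that $E(t)c(t)=0$. We have $E_{S,i}(0)=\prod_{f\in S}m_i^f$. These monomials are linearly independent, so genericity gives $c_i(0)\ne0$ for all $i$.

Each entry of $E$ is the Fourier transform of a compactly supported real signed measure that is invariant under sign changes. Hence each $c_i$ is the transform of such a measure $\nu_i$, of total mass $c_i(0)$. Multiplying row $S$ by $\prod_{f\in S}(\mathrm it_f)$ and summing gives $\sum_ic_i(t)e^{\mathrm i\langle t,m_i\rangle}=0$. So the translates of the $\nu_i$ by the $m_i$ sum to zero.

Convolve this relation with $K(x)=e^{-\eta\|x\|_1}$. As $\eta\to0$, the ratio $(K*\nu_i)/K$ tends uniformly to $c_i(0)$. For small $\eta$, each term of the relation is therefore a nonzero multiple of a probability density that is sign-symmetric about $m_i$. □

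## 6 Applications: Identifying and Learning Mixtures

In Section 6.1, we combine the bounds of Section 4 with a uniqueness theorem for tensors. In Section 6.2, we combine them with an algorithm for tensor decomposition.

### 6.1 Identifiability

We use the following case of [LP23, Theorem 11]. Unlike Kruskal's theorem, it requires only that the spans be large.

**Theorem 15 ([LP23])** *Let $x_i=x_i^1\otimes\cdots\otimes x_i^n$, $i\in[k]$, be nonzero product tensors, where $k\ge2$ and $n\ge3$. Suppose that for each $S\subseteq[k]$ with $|S|\ge2$ there is a partition $[n]=G_1\cup G_2\cup G_3$, which may depend on $S$, such that*
$$d_1+d_2+d_3\ge2|S|+2,\qquad\text{where } d_j=\dim\Big\{\bigotimes_{f\in G_j}x_i^f:i\in S\Big\}.$$
*Then any expression of $\sum_ix_i$ as a sum of at most $k$ nonzero product tensors consists of the $x_i$, in some order.*

We apply this to $x_i=w_iD_i$, in the finite-dimensional spaces spanned by the marginals of the given mixture and a competing one. The measure $w_iD_i$ determines both $w_i$ and $D_i$, so the conclusion is identifiability. The $d_j$ are integers and $|S|\ge2$, so it is enough to verify that
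$$d_1+d_2+d_3>\tfrac52|S|.\tag{1}$$

**Proof:** (Of Theorem 1) For part (a), put $\ell+2$ separating coordinates in each group, and distribute the other coordinates arbitrarily. By Theorem 2, for every $S$ and $j$,
$$d_j\ge|S|\,T^{-2^{-\ell-2}}>2^{-1/4}|S|>\tfrac56|S|.$$
This gives (1).

For part (b), use Lemma 12 with $q=2$ and $r=\ell-1$. Then $k=2^{2^r}\le T$. □

**Proof:** (Of Theorem 3) Let $F$ be the given set of coordinates, and fix $S$ with $|S|\ge2$. Reserve $\ell$ coordinates of $F$ for each of the three groups. Assign every other coordinate independently to a uniformly random group. Any two medians differ in at least $s=108\log(2\mu)$ of the randomly assigned coordinates.

Consider group $j$. By Corollary 7, we may apply Lemma 9 to its reserved coordinates. The resulting partition of $S$ does not depend on the random assignment, and the average of $\log|C(i)|$ is less than $\log(2\mu)$. By Markov's inequality, at least $\frac{11}{12}|S|$ indices lie in cells of size at most $K=(2\mu)^{12}$.

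Let $y_i$ be the marginal of $D_i$ on the coordinates randomly assigned to this group. Let $h_{ii'}$ count those coordinates in which $m_i$ and $m_{i'}$ differ. Then $\mathbf E[2^{-h_{ii'}}]\le(5/6)^s\le2^{-s/4}$. By Lemma 11 and Markov's inequality, the $y_i$ in a given cell of size at most $K$ are dependent with probability at most
$$\tfrac12K^2\,2^{-s/4}=\tfrac12(2\mu)^{-3}<\tfrac1{12}.$$
Lemma 9 now gives $\mathbf E[d_j]\ge(\frac{11}{12})^2|S|>\frac56|S|$. Summing over $j$, we see that some assignment satisfies (1).

For the lower bound, Theorem 1(b) shows that spread $\ell-1$ is not enough, even with multiplicity one. For $\mu\ge2$, Lemma 13 with $n=\lfloor\log\mu\rfloor$ gives a mixture that is not identifiable and has spread greater than $n/10$. It has at most $\mu$ components, and so has multiplicity at most $\mu$. The larger of the two bounds is $\Omega(\log\log T+\log\mu)$. □

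**Proof:** (Of Theorem 4) Let $a,b$ be the heights given by Corollary 7. On a level set of $a$ the height $b$ is injective, so the $P_i$ in that level set are linearly independent. By Lemma 8, the $P_i\otimes P_i$ are linearly independent. They are symmetric tensors, so $T\le d(d+1)/2$. The distributions $\frac12(\delta_{2^i}+\delta_{2^j})$, $1\le i\le j\le d$, attain this bound.

For part (b), use groups of sizes $2,2,1$ in Theorem 15. Then $d_1=d_2=|S|$ and $d_3\ge2$, as required.

To see that four coordinates can fail, let $K(x)=\frac12e^{-|x|}$, and let $Q_p$ have density $(1-p)K(x)+pK(x-1)$. This is a probability density for all $p$ in an open interval containing $[0,1]$. For $p=0,\frac12,1$ it is symmetric about $p$. The law $\sum_{i=1}^3w_iQ_{p_i}^{\otimes4}$ depends only on the sums $\sum_iw_ip_i^j$ for $0\le j\le4$.

The map from $(w_1,w_2,w_3,p_1,p_2,p_3)$ to these sums for $0\le j\le5$ has a confluent Vandermonde Jacobian. It is nonsingular when the weights are positive and the $p_i$ are distinct. Starting from $(p_1,p_2,p_3)=(0,\frac12,1)$, we can therefore change the last sum while fixing the others. This gives a different mixture with the same law. □

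### 6.2 Learning Using a Periodic Embedding

Like [CR08], we map each coordinate through bounded periodic functions, which removes the effect of heavy tails. Let $Q=T^T$ and $L=2^TQ$. For a frequency $t$, define
$$\Phi(x)=(1,\ \cos tx,\ \sin tx,\ \dots,\ \cos Ltx,\ \sin Ltx).$$
For a set $G$ of $2\ell$ coordinates, put $\Phi_G(x)=\bigotimes_{f\in G}\Phi(x^f)$. This vector has $d=(2L+1)^{2\ell}$ entries. They lie in $[-1,1]$, and the first is $1$. Let $M_G$ be the $d\times T$ matrix whose $i$-th column is $\mathbf E_{D_i}[\Phi_G]$. We write $s_T$ for the $T$-th singular value.

**Lemma 16** *There is a constant $c_1=c_1(T)$ with the following property. In the setting of Theorem 5, let $G$ consist of $2\ell$ of the promised coordinates, and let $t$ be uniform in $[0,1/(LR)]$. With probability at least $0.99$,*
$$s_T(M_G)\ge\kappa:=(\Delta/2R)^{c_1}.$$

**Proof:** The expectation of $\Phi$ under $D_i^f$ is
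$$v_i^f=\big(1,\ (\varphi_{ifp}\,\mathrm{Re}\,z_{if}^p,\ \varphi_{ifp}\,\mathrm{Im}\,z_{if}^p)_{p=1}^L\big).$$
Here $z_{if}=e^{\mathrm itm_i^f}$ and
$$\varphi_{ifp}=\mathbf E_{D_i}\big[\cos pt(x^f-m_i^f)\big]\ge\tfrac34\cos1-\tfrac14>\tfrac18.\tag{2}$$
Regard the $z_{if}$ as free variables on the unit circle, and the $\varphi_{ifp}$ as free variables in $[\frac18,1]$. They range over a compact semialgebraic set that depends only on $T$. On this set, consider the real polynomials
$$h=\det(M_G^\top M_G),\qquad g=\prod_{f\in G}\ \prod_{i<j}\ \prod_{q=1}^Q|z_{if}^{2q}-z_{jf}^{2q}|^2 .$$

We claim that $g\ne0$ implies $h\ne0$. Fix $f$. By Dirichlet's simultaneous approximation theorem, there is $1\le q\le Q$ such that $z_{if}^{2q}=e^{\mathrm i\theta_i}$ with $|\theta_i|<2\pi/T$ for all $i$. The $\theta_i$ are distinct, because $g\ne0$. For each $p\le2^T$, the two entries at frequency $pq$ give linear functionals with values $\varphi_{if,pq}\,z_{if}^{-pq}$ and $\varphi_{if,pq}\,z_{if}^{pq}$ on $v_i^f$. By Lemma 6, the family $(v_i^f)_i$ is $1$-resolved. The claim now follows from Lemma 10.

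The Łojasiewicz inequality [BCR98, Corollary 2.6.7] states that if $g,h$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $h$ does, then $|g|^A\le B|h|$ for some constants $A,B$. Here these constants depend only on $T$.

It remains to bound $g$ for random $t$. Each factor is $4\sin^2y$, where $y=qt|m_i^f-m_j^f|$ is uniform on an interval $[0,J]$ with $J\ge\Delta/(LR)$. For $0<\eta<1$,
$$\Pr[\,|\sin y|<\eta\,]\le\eta(1+2\pi/J)\le8\eta LR/\Delta .$$
The number of factors depends only on $T$. By a union bound, with probability at least $0.99$ we have $g\ge(\Delta/2R)^{O_T(1)}$, and then a bound of the same form holds for $h$. Finally, $\|M_G\|^2\le dT$, so $s_T(M_G)^2\ge h/(dT)^{T-1}$. □

We also use the stability of tensor decomposition by simultaneous diagonalization, in the following form [BCMV14, Theorem 2.3].

**Theorem 17 ([BCMV14])** *Let $U_1,U_2,U_3$ be $d\times T$ matrices with entries in $[-1,1]$, columns $u_{1i},u_{2i},u_{3i}$, and $T$-th singular values at least $\rho$. Given $\sum_iu_{1i}\otimes u_{2i}\otimes u_{3i}$ with entrywise error at most $\alpha/\mathrm{poly}(d,1/\rho)$, a randomized polynomial-time algorithm returns, with high probability, each rank-one term within error $\alpha$, up to order.*

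The algorithm is given in Figure 1. We write $\hat{\mathbf E}$ for the average over the samples, and $W=\mathrm{diag}(w_1,\dots,w_T)$.

> **SYM-LEARN**
>
> 1. Draw $t$ uniformly from $[0,1/(LR)]$.
> 2. Search for disjoint sets $G_1,G_2,G_3$ of $2\ell$ coordinates such that $s_T(\hat{\mathbf E}[\Phi_{G_1}\Phi_{G_j}^\top])\ge w\kappa^2/2$ for $j=2,3$.
> 3. Decompose $\hat{\mathbf E}[\Phi_{G_1}\otimes\Phi_{G_2}\otimes\Phi_{G_3}]$ into $T$ terms using Theorem 17. Output the $(1,1,1)$ entry of the $i$-th term as $\hat w_i$. Let its fibers $(\cdot,1,1)$ and $(1,\cdot,1)$ be the $i$-th columns of matrices $V_1$ and $V_2$.
> 4. For each coordinate $f$, choose $j\in\{1,2\}$ with $f\notin G_j$. For a function $\psi$, estimate $\mathbf E_{D_i}[\psi(x^f)]$ by the $i$-th entry of $V_j^+\hat{\mathbf E}[\psi(x^f)\Phi_{G_j}]$, where $V_j^+$ is the pseudoinverse. In this way, estimate the distribution function of $D_i^f$ and the number $\zeta_{if}=\mathbf E_{D_i}[e^{\mathrm ix^f/R}]$.
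> 5. Let $y_{if}$ be the first point at which the estimated distribution function is at least $\frac12$. Output $\hat m_i^f=y_{if}+R\arg(e^{-\mathrm iy_{if}/R}\hat\zeta_{if})$.

*Figure 1: Algorithm Using the Periodic Embedding*

**Proof:** (Of Theorem 5) Put $\beta=\Delta w/(2R)\le\frac12$. The samples are independent of $t$. By Hoeffding's inequality and uniform convergence for threshold functions, with probability at least $0.99$ every empirical average used by the algorithm has entrywise error $O_T(\sqrt{\log n/N})$. By taking $c$ large, we can make this at most $\varepsilon\beta^{c'}$ for any desired $c'=c'(T)$.

For disjoint $G$ and $G'$, independence gives $\mathbf E[\Phi_G\Phi_{G'}^\top]=M_GWM_{G'}^\top$. Split the promised coordinates into three sets of size $2\ell$. By Lemma 16, with probability at least $0.97$ the corresponding matrices have $T$-th singular value at least $w\kappa^2$. Then Step 2 finds some triple. For any triple it accepts, $s_T(M_{G_1}WM_{G_j}^\top)\ge w\kappa^2/4$ for $j=2,3$, and hence
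$$s_T(M_{G_j})\ge\frac{w\kappa^2}{4\sqrt{dT}}\ge\beta^{O_T(1)}\qquad(j=1,2,3).$$

Theorem 17 therefore applies to $M_{G_1}W$, $M_{G_2}$ and $M_{G_3}$. The first row of each $M_{G_j}$ consists of ones. So Step 3 finds the weights, and finds $V_j\approx M_{G_j}W$, within error $\varepsilon\beta^{c'-O_T(1)}$.

If $f\notin G_j$, independence also gives
$$\mathbf E[\psi(x^f)\Phi_{G_j}]=M_{G_j}W\,\big(\mathbf E_{D_i}[\psi(x^f)]\big)_{i\le T}.$$
The matrix $M_{G_j}W$ has $T$-th singular value at least $\beta^{O_T(1)}$. For $c'$ large enough, all the estimates in Step 4 are therefore within $\varepsilon/20$.

By symmetry, $D_i^f$ has mass at most $\frac18$ on each side of $[m_i^f-R,m_i^f+R]$. Hence $y_{if}$ lies in this interval. As in (2),
$$e^{-\mathrm iy_{if}/R}\zeta_{if}=\varphi\,e^{\mathrm i(m_i^f-y_{if})/R}\quad\text{with }\varphi>\tfrac18 .$$
Its argument is $(m_i^f-y_{if})/R\in[-1,1]$. An error of $\varepsilon/20$ in $\zeta_{if}$ changes this argument by at most $\arcsin(8\varepsilon/20)<\varepsilon$. Thus $|\hat m_i^f-m_i^f|\le\varepsilon R$.

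Step 2 examines at most $n^{6\ell}$ triples, and the remaining steps take time $n\cdot\mathrm{poly}(N)$. □
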